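# Multifacility Weber Models with Attraction, Repulsion and Forbidden Regions are Convex plus Submodular or NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multifacility Weber problem, $N$ new facilities are placed in $\mathbb R^d$ so as to minimize a weighted sum of their gauge distances to given points and to each other. We ask which further costs, such as repulsion or forbidden regions, can be admitted without making the problem hard. A model fixes finitely many cost types, and an instance chooses their weights and positions. The gauges are arbitrary. The cost types need only be lower semicontinuous and decrease at most linearly.

We prove that a model is NP-hard, even within an additive error proportional to $N$, unless in some basis every cost type is a convex function of one group of coordinates plus a submodular function of the others. For rational polyhedral gauges and regions this condition also suffices for an exact polynomial algorithm. It follows that the multifacility problem with attraction and repulsion is NP-hard for every norm that is not a linear image of $l_1$. For $d\ge2$ it also follows that admitting any one non-convex cost type makes the Euclidean problem NP-hard.

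**Keywords:** multifacility location, gauges, d.c. optimization, submodularity, complexity classification

# 1 Introduction

Let $Ex_1,\dots,Ex_M\in\mathbb R^d$ be existing facilities, and let $X_1,\dots,X_N$ be the new facilities to be located. The number $N$ is part of the input. We want to minimize

$$\sum_{n,m}w_{nm}\,\gamma_m(X_n-Ex_m)+\sum_{n,n'}v_{nn'}\,\gamma(X_n-X_{n'}),\tag{1.1}$$

where $\gamma_m$ and $\gamma$ are gauges. There are three kinds of terms:

- If $w_{nm}>0$, then $Ex_m$ attracts $X_n$.
- If $w_{nm}<0$, then $Ex_m$ repels $X_n$.
- A weight $v_{nn'}\ge0$ prices the traffic between two new facilities. We call such a term a link.

Each new facility may also have forbidden regions of its own. Without repulsion and forbidden regions the problem is convex. With them it is a global optimization problem in $dN$ variables.

Earlier work falls into two groups. The first treats particular location models. Attraction and repulsion for one new facility were studied in [4] and [6]. Nickel and Dudenhöffer [17] solved the planar single-facility problem in polynomial time for polyhedral gauges and several kinds of forbidden regions. They proposed the multifacility case for further research. For several facilities and positive weights, block norms lead to linear programs [22], and the rectilinear norm leads to minimum cuts [18]. The cut construction of [11] also handles negative $w_{nm}$ in the rectilinear case. Maier and Hamacher [16] showed that polyhedral forbidden regions make the planar rectilinear problem APX-hard.

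The second group classifies whole families of cost functions. For multifacility location on a fixed graph this was done by Karzanov [12] and Hirai [9]. For finite-valued costs on a finite domain it was done by Thapper and Živný [20]. Bodirsky, Mamino and Viola [3] proved that submodularity defines a maximal tractable class among the piecewise linear homogeneous functions on $\mathbb Q$. That class excludes curved gauges, and also terms such as $|x+y-1|$.

Here we obtain a classification for continuous location in any fixed dimension, with arbitrary gauges and closed feasible regions. Convexity and submodularity are two familiar reasons why such a problem can be easy. Theorem 2.1 shows that, unless P = NP, a model containing the ordinary Weber terms can be easy for no other reason. Moreover, the two can be combined only on complementary groups of coordinates. For rational polyhedral gauges and regions we also prove the converse, which determines the complexity of the extension proposed in [17].

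Section 2 defines the models and states the main theorem. Section 3 proves the hardness part, and Section 4 gives the algorithm. Section 5 works out the criterion for particular distance functions. Section 6 concludes.

# 2 Definitions and basic concepts

## 2.1 About the distance functions

A *gauge* is a finite, convex, positively homogeneous function $\gamma$ on $\mathbb R^d$ that is positive away from the origin. It is Lipschitz and need not be symmetric. If its unit ball is a polytope, it is *polyhedral*, and the halflines through the vertices are its *fundamental directions*.

A gauge is *separable* if $\gamma(\sum_ix_ie_i)=\sum_i\gamma(x_ie_i)$ for some basis $e_1,\dots,e_d$. The separable norms are the linear images of $l_1$.

## 2.2 Weber models

A *cost type* is a lower semicontinuous function $c:(\mathbb R^d)^k\to\mathbb R\cup\{+\infty\}$ that is finite somewhere and satisfies $c(Z)\ge-\kappa(1+|Z|)$ for some constant $\kappa$. For example, $-\gamma(X)$ describes repulsion. A forbidden region $\mathcal R$ is described by the indicator of $\mathbb R^d\setminus int(\mathcal R)$, which is $0$ on this set and $+\infty$ elsewhere.

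A *Weber model* is a finite set $\mathcal L$ of cost types that contains

$$\gamma^+(X)\qquad\text{and}\qquad\gamma^0(X-X')$$

for some gauges $\gamma^+$ and $\gamma^0$. An *instance* is a function

$$f(X_1,\dots,X_N)=\sum_tw_t\,c_t\big(X_{n(t,1)}-a_t,\dots,X_{n(t,k_t)}-a_t\big)$$

with $c_t\in\mathcal L$, rational weights $w_t>0$ and positions $a_t\in\mathbb Q^d$. In the scheme of [8] we write $N/\mathbb R^d/\mathcal L/\bullet/\sum$ for the problem of minimizing $f$. The model is fixed and the instance is the input.

We call a model *polyhedral* if each of its cost types is one of the following:

- a maximum of finitely many rational affine functions;
- a minimum of finitely many rational affine functions;
- the indicator of a finite union of closed rational polyhedra;
- for $d=2$, a continuous rational piecewise linear function of one facility.

## 2.3 About the objective function

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $u$ is *submodular* if

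$$u(x\vee x')+u(x\wedge x')\le u(x)+u(x').$$

A *box* is a product of compact intervals, which may be single points. For a finite function on a box, it suffices to check submodularity in two variables at a time [21].

Fix a basis of $\mathbb R^d$ and a partition $\{1,\dots,d\}=C\cup S$, where either part may be empty. A tuple of facilities is then written $(y,x)$. Here $y$ collects the $C$-coordinates of all its members and $x$ collects their $S$-coordinates.

The model $\mathcal L$ **splits** if there are one basis and one partition for which every $c\in\mathcal L$ has the form

$$c(y,x)=c^C(y)+c^S(x),\qquad c^C\text{ convex},\quad c^S\text{ submodular}.$$

**Theorem 2.1.** *Let $\mathcal L$ be a Weber model.*

**a)** *If $\mathcal L$ does not split, there is an $\eta>0$ such that computing the optimal value within an additive error $\eta N$ is NP-hard. This holds even if the optimal value is finite, the weights and positions come from a fixed finite set, and each new facility occurs in a bounded number of terms.*

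**b)** *If $\mathcal L$ splits and is polyhedral, then in polynomial time one can find an optimal solution, or establish that the instance is infeasible or unbounded.*

Splitting restricts the links strongly.

**Lemma 2.2.** *If $\mathcal L$ splits with respect to $e_1,\dots,e_d$ and contains $\gamma(X-X')$ for a gauge $\gamma$, then*

$$\gamma(y,x)=\gamma(y,0)+\sum_{i\in S}\gamma(x_ie_i).$$

**Proof.** Setting $X'=0$ gives $\gamma(y,x)=\gamma(y,0)+g(x)$, where $g(x)=\gamma(0,x)$. The function $g(x-x')$ is submodular. For $i\ne j$, submodularity in $(x_i,x_j)$ makes the mixed second differences of $g$ nonpositive. Submodularity in $(x_i,x'_j)$ makes them nonnegative. Hence they vanish. □

## 2.4 Value functions and definable sets

As in the finite theory [5], we study the constraints that auxiliary facilities can enforce. We allow them to be enforced approximately, which is what lets us treat curved gauges.

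A *value function* has the form $\varphi(Z)=\kappa+\inf_Yf(Z,Y)$, where $f$ is an instance, $Z$ and $Y$ are tuples of facilities, and $\kappa\in\mathbb R$.

A nonempty compact set $D\subseteq(\mathbb R^d)^k$ is **definable** if, for all $K,\varepsilon>0$ and every finite $T\subseteq D$, some value function satisfies

$$\varphi\ge K\operatorname{dist}(\cdot,D)\ \text{ everywhere},\qquad\varphi\le\varepsilon\ \text{ on }T.\tag{2.1}$$

The choice of norm does not matter. Definability is preserved by Cartesian products, by projections that delete facilities, and by translating all facilities by the same rational vector. To see this, add, minimize or translate the value functions.

An *extended instance* is the sum of an instance, a real affine function, and finitely many terms $\alpha\gamma^+(X_n-a)$ with real $\alpha>0$ and $a\in\mathbb R^d$.

**Lemma 2.3.** *Let $v$ be an extended instance, $T$ a bounded set and $\varepsilon>0$. There are an instance $f$ and a constant $\kappa$ such that $f+\kappa\ge v$ everywhere and $f+\kappa\le v+\varepsilon$ on $T$.*

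**Proof.** In a term $\alpha\gamma^+(X-a)$, round $\alpha$ up, replace $a$ by a nearby rational point, and add a small constant. This works because $\gamma^+$ is nonnegative and Lipschitz.

It remains to treat linear functions of one facility. If $\gamma^+$ is differentiable at $V$ with gradient $p$, then

$$\gamma^+(X+\rho V)-\rho\gamma^+(V)\ge\langle p,X\rangle .$$

As $\rho\to\infty$, the left side converges to the right side uniformly on bounded sets.

So it suffices to show that every vector is a nonnegative combination of such gradients. Otherwise some $Z\ne0$ satisfies $\langle\nabla\gamma^+(V),Z\rangle\le0$ at all points $V$ of differentiability. These points are dense, the gradients are bounded, and $\langle\nabla\gamma^+(V),V\rangle=\gamma^+(V)$. Letting $V\to Z$ gives $\gamma^+(Z)\le0$, a contradiction. □

**Lemma 2.4.** *Let $v$ be an extended instance.*

**a)** *If $v$ is finite, convex and nonnegative, and its zero set is nonempty and compact, then this set is definable.*

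**b)** *If $D$ is definable and $v$ is finite somewhere on $D$, then the set $D'$ of minimizers of $v$ on $D$ is definable.*

**Proof.** a) Let $D$ be the zero set and put $\delta=\varepsilon/K$. The function $v$ has a positive minimum on the points at distance $\delta$ from $D$. By convexity, it is at least a positive multiple of $\operatorname{dist}(\cdot,D)$ at all points farther away. Hence $\lambda v+\varepsilon\ge K\operatorname{dist}(\cdot,D)$ for a large integer $\lambda$. Lemma 2.3 gives (2.1) with $2\varepsilon$ in place of $\varepsilon$.

b) By lower semicontinuity, $D'$ is nonempty and compact. Assume $\min_Dv=0$. On the compact set $\{Z\in D:K\operatorname{dist}(Z,D')\ge\varepsilon\}$, the function $v$ has a positive lower bound. So for a large integer $\lambda$,

$$\psi:=\lambda v+\varepsilon-K\operatorname{dist}(\cdot,D')$$

is positive on $D$. By lower semicontinuity it is positive on a neighborhood of $D$. Since $\psi$ decreases at most linearly, there is a $K'$ with $\psi+K'\operatorname{dist}(\cdot,D)\ge0$ everywhere.

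Given a finite $T\subseteq D'$, take a value function for $D$ with parameters $K',\varepsilon,T$. Add the approximation of $\lambda v+\varepsilon$ from Lemma 2.3. The sum is at least $K\operatorname{dist}(\cdot,D')$ everywhere and at most $3\varepsilon$ on $T$. □

# 3 Hardness of $N/\mathbb R^d/\mathcal L/\bullet/\sum$

## 3.1 Principal techniques

We first show that any link, even a Euclidean one, lets us handle the coordinates of a facility one at a time.

A compact convex set is the closed convex hull of its exposed points [19, Section 18]. We can therefore choose a basis $e_1,\dots,e_d$ of exposed points of the unit ball of $\gamma^0$. For each $j$ there is a vector $p_j$ such that

$$h_j(Z):=\gamma^0(Z)-\langle p_j,Z\rangle$$

is nonnegative and vanishes exactly on the halfline $\mathbb R_+e_j$.

We use coordinates in this basis. The $i$-th coordinate of any facility is a variable of *sort* $i$. From now on, the projection of a definable set onto any collection of its variables is also called definable. Each variable keeps its sort.

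**Theorem 3.1.** *All boxes are definable. Besides products and projections, the following operations preserve definability.*

**a)** *Intersecting with a box, or imposing $z\le z'$ or $z=z'$ on two variables of the same sort, provided the result is nonempty.*

**b)** *Passing to the set of minimizers of a sum of the following terms, provided the minimum is finite:*

- *a linear function;*
- *terms $K|z-z'|$, where $K\ge0$ and $z,z'$ have the same sort;*
- *cost types of $\mathcal L$, applied to variables of the appropriate sorts.*

**c)** *Shifting a set in one variable by any number from a dense subset of $\mathbb R$ that depends only on the sort.*

**Proof.** Let $A\le B$ be points of $\mathbb R^d$, and put $h_{d+j}=h_j$. Consider

$$\gamma^+(Y_0-A)+\sum_{s=1}^{2d}h_s(Y_s-Y_{s-1})+\gamma^+(Y_{2d}-B).$$

Its zeros are the paths from $A$ to $B$ that take nonnegative steps along $e_1,\dots,e_d,e_1,\dots,e_d$. They form a definable set by Lemma 2.4 a). The projection onto $Y_d$ is the box $[A,B]$. Products and projections give all other boxes.

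a) Let $J\subseteq\{1,\dots,d\}$. To impose $U-X\in\operatorname{cone}\{e_j:j\in J\}$, adjoin intermediate facilities in a large box, and minimize the sum of the $h_j$, $j\in J$, along the resulting path from $X$ to $U$. Lemma 2.4 b) permits this.

Now $x_i\le x'_i$ holds exactly when there is a $U$ with

$$U-X\in\operatorname{cone}\{e_1,\dots,e_d\},\qquad U-X'\in\operatorname{cone}\{e_j:j\ne i\}.$$

In that case $U=X\vee X'$ will do, so $U$ can be confined to a large box. Two inequalities give an equation. Comparison with facilities fixed at single points gives intersection with a box.

b) Replace each $|z-z'|$ by $2s-z-z'$, where $s$ is a new variable of the same sort, ranging over a large interval, with $s\ge z,z'$. For each cost type, adjoin new facilities and equate their coordinates with the given variables. The objective is now an extended instance. Apply Lemma 2.4 b) and project.

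c) Translate all facilities by a rational vector. The $i$-th coordinates of the rational vectors are dense in $\mathbb R$. □

In particular, definable relations can be composed: take their product, equate the shared variables, and project.

## 3.2 Switches

A **switch** is a definable set with exactly two points.

**Lemma 3.2.** *Every non-convex definable set $D$ contains a switch.*

**Proof.** We use induction on the dimension $r$ of $P=\operatorname{conv}D$. If $r=1$, take the two endpoints of a gap in $D$ and intersect $D$ with the box they span.

Let $r\ge2$. Suppose first that some relative boundary point of $P$ is not in $D$. Choose a supporting hyperplane $H$ at this point that does not contain $P$. Then $D\cap H$ is definable by linear minimization. Its convex hull is $P\cap H$, so it is non-convex and has smaller dimension.

Otherwise $D$ contains the relative boundary of $P$. Choose $z\in P\setminus D$ and a coordinate that is not constant on $P$. Let $H$ be the hyperplane through $z$ on which this coordinate is constant. The space $H\cap\operatorname{aff}P$ contains a line through $z$, and this line meets $D$ on both sides of $z$. Again $D\cap H$ is definable, non-convex and of smaller dimension. □

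Call a sort *discrete* if there is a switch in one variable of that sort. Let $S$ be the set of discrete sorts and $C$ its complement. By projection, the two points of any switch differ only in variables of discrete sorts.

We will use the following observation twice. A finite function on the four corners of a rectangle is affine exactly when its two diagonal sums agree. Hence:

> **(T)** If the two diagonal sums differ, adding a suitable linear function makes the diagonal with the smaller sum the set of minimizers.

**Lemma 3.3.** *Fix a discrete sort.*

**a)** *There is a $\delta>0$ such that $\{a,b\}$ is a switch of this sort whenever $0<b-a<\delta$.*

**b)** *If $\{a,b\}$ and $\{a',b'\}$ are switches of this sort, with $a<b$ and $a'<b'$, then $\{(a,a'),(b,b')\}$ is a switch.*

**Proof.** a) Let $\{\alpha,\beta\}$ be a switch with $\delta:=\beta-\alpha>0$. By Theorem 3.1 c) we can shift it so that

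$$\alpha<a<\tfrac12(\alpha+\beta)<b<\beta .$$

On $[a,b]$, the function $\min_{z'\in\{\alpha,\beta\}}|z-z'|$ is concave with an interior kink. After subtracting its affine interpolant at $a$ and $b$, its minimizers are exactly $a$ and $b$. Apply Theorem 3.1 b) to $[a,b]\times\{\alpha,\beta\}$ and project.

b) If the open intervals $(a,b)$ and $(a',b')$ overlap, then

$$|a-a'|+|b-b'|<|a-b'|+|b-a'|.$$

The claim follows from (T) and Theorem 3.1 b). In general, part a) provides a finite sequence of switches from $\{a,b\}$ to $\{a',b'\}$ in which consecutive open intervals overlap. Compose the resulting relations. □

A **negation** is a switch $\{(a,b),(b,a)\}$ in two variables of the same sort.

**Lemma 3.4.** *Suppose there is no negation. After replacing some $e_i$ by $-e_i$, the two points of every switch are comparable in the coordinatewise order.*

**Proof.** Fix a one-variable switch $D_i$ for each $i\in S$. We form a signed graph on $S$, allowing loops and parallel edges. For every switch in two variables of sorts $i$ and $j$ whose points differ in both variables, insert an edge $ij$. Its sign is that of the slope between the two points.

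By Lemma 3.3 b), a positive edge makes the increasing bijection $D_i\to D_j$ definable. A negative edge makes the decreasing bijection definable. Composition along a closed walk with an odd number of negative edges would give a negation, so there is no such walk.

Working along a spanning forest, we can therefore choose $\sigma_i\in\{\pm1\}$ so that each edge $ij$ has sign $\sigma_i\sigma_j$. Replace $e_i$ by $\sigma_ie_i$. All edges become positive. A switch with incomparable points would project to a negative edge. □

These sign changes do not affect Theorem 3.1 or Lemmas 3.2 and 3.3. Orienting two-element sets by means of a graph is an idea from the finite theory, see [14].

## 3.3 Models without a negation

**Theorem 3.5.** *A Weber model without a negation splits.*

**Proof.** Use the basis from Lemma 3.4 and the partition $C\cup S$ above. Fix $c\in\mathcal L$, a full-dimensional box $B$ on which $c$ is finite somewhere, and $K>0$. Put

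$$u(z):=\min_{z'\in B}\big(c(z')+K\|z-z'\|_1\big),\qquad z=(y,x)\in B.$$

This function is finite and Lipschitz. By Theorem 3.1 b), the minimizers of $u$ plus a linear function over any definable subset of $B$ form a definable set.

*Step 1: $u$ is convex in $y$.* Fix $x$, and let $\check u$ be the convex envelope of $u(\cdot,x)$ on its box. Suppose $u(\cdot,x)$ is not convex. By continuity, $u(y_0,x)>\check u(y_0)$ at some interior point $y_0$. Let $p$ be a subgradient of $\check u$ at $y_0$.

By compactness, $(y_0,\check u(y_0))$ is a convex combination, with positive coefficients, of points $(y_s,u(y_s,x))$. Every $y_s$ minimizes $u(\cdot,x)-\langle p,\cdot\rangle$, and $y_0$ does not. The set of minimizers is therefore non-convex. By Lemma 3.2 it contains a switch. The points of this switch differ only in sorts from $C$, which is impossible.

*Step 2: $u$ is submodular in $x$.* Otherwise submodularity fails on a rectangle in two $x$-variables, with all other variables fixed. Mixed second differences add under subdivision, so it fails on an arbitrarily small rectangle $[a,b]\times[a',b']$. By Lemma 3.3 a), the four corners form a definable set. By (T), the set $\{(a,b'),(b,a')\}$ is a switch. This contradicts Lemma 3.4.

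*Step 3: the increments of $u$ in $x$ do not depend on $y$.* Fix all variables except one $x$-variable $s$ and one $y$-variable $t$. Restrict $s$ to a short switch $\{a,b\}$, and write $u_a(t)$ and $u_b(t)$ for the two resulting functions. They are Lipschitz, and they are convex by Step 1.

Suppose $u_b-u_a$ is not constant. Then at some interior point $t_0$ both derivatives exist and differ. Subtract $\lambda t$, with $\lambda$ strictly between these derivatives. All minimizers of one function now lie strictly to the left of $t_0$, and all minimizers of the other lie strictly to the right. Add a multiple of $s$ that makes the two minimum values equal.

Projecting the joint set of minimizers onto $t$ gives a non-convex definable set. By Lemma 3.2 the sort of $t$ is discrete, a contradiction.

Summing short increments, one variable at a time, we obtain

$$u(y,x)+u(y',x')=u(y,x')+u(y',x).\tag{3.1}$$

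*Step 4: passing to $c$.* As $K\to\infty$, the function $u$ increases pointwise to $c$ on $B$, since $c$ is lower semicontinuous. The box $B$ can be arbitrarily large. Hence $c$ is convex in $y$, is submodular in $x$, and satisfies (3.1). Choose $(y_0,x_0)$ with $c(y_0,x_0)<\infty$. Then

$$c(y,x)=c(y,x_0)+\big(c(y_0,x)-c(y_0,x_0)\big)\tag{3.2}$$

is the required decomposition. The basis and the partition do not depend on $c$. □

## 3.4 Models with a negation

**Proof of Theorem 2.1 a).** By Theorem 3.5 there is a negation, say of sort $i$. Adjoin two facilities confined to a long segment of $\mathbb Re_i$, and equate their $i$-th coordinates with its two variables. Projection onto these facilities shows that

$$D=\{(A,B),(B,A)\}\subseteq(\mathbb R^d)^2$$

satisfies (2.1) for some $A\ne B$.

Use the norm $\|Z\|=\gamma^0(Z)+\gamma^0(-Z)$ on $\mathbb R^d$, and the sum of these norms on pairs. Put $\Delta=\|A-B\|$.

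There is a constant $\beta>0$ such that it is NP-hard to compute the maximum cut of a cubic graph $(V,E)$ within an additive error $\beta|V|$, see [2]. Fix one value function $\varphi$ with

$$\varphi\ge3\operatorname{dist}(\cdot,D)\ \text{ everywhere},\qquad\varphi<\beta\Delta/4\ \text{ on }D.$$

Given a cubic graph, orient its edges arbitrarily and consider

$$F=\sum_{v\in V}\varphi(X_v,X'_v)+\sum_{(u,v)\in E}\|X_u-X'_v\|.$$

Let $U$ be the least possible number of uncut edges. If all pairs $(X_v,X_v')$ lie in $D$, they describe a cut. A cut edge then costs $0$ and an uncut edge costs $\Delta$.

For an arbitrary placement, move each pair to a nearest point of $D$. Every vertex has degree three, so the second sum increases by at most $3\sum_v\operatorname{dist}((X_v,X_v'),D)$. This is at most the first sum before the move. Consequently

$$\Delta U\le\inf F\le\Delta U+\tfrac14\beta\Delta|V|.$$

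Replace each copy of $\varphi$ by its instance, with its own auxiliary facilities. Up to a fixed multiple of $|V|$, this turns $F$ into an instance with $N=n_0|V|$ facilities, where $n_0$ is a constant. The instance has all the properties listed in the theorem.

Take $\eta=\beta\Delta/(4n_0)$. An estimate of the optimal value within $\eta N$ determines $U$ within $\beta|V|/2$. The remaining slack allows us to replace the fixed real constants in this calculation by rational ones. □

**Remark.** The upper bound uses only finitely many locations, independent of the graph. So the problem stays hard when all facilities are confined to a large fixed box.

In contrast, suppose that $\mathcal L$ splits and that its cost types are finite and Lipschitz. Consider a box of side $\rho$ in the splitting basis. The minimum over this box can be found within $\varepsilon$ by treating the convex part as in [7] and the submodular part as in [1]. The number of evaluations and arithmetic operations is polynomial in the size of the instance, $\sum_tw_t$, $\rho$ and $1/\varepsilon$.

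# 4 Solving $N/\mathbb R^d/\mathcal L/\bullet/\sum$ for polyhedral models that split

## 4.1 Attraction and repulsion

Let $B\subseteq\mathbb R^n$ be a rational box, and consider

$$f(x)=g(x)+\sum_tk_t(x),\qquad k_t(x)=\min_{j\in J_t}\Big(b_{tj}-\sum_iv_{tji}x_i\Big).\tag{4.1}$$

Here $g$ is a sum of maxima of affine functions, and all affine pieces are rational and listed explicitly. We assume that $g$ and every $k_t$ are submodular on $B$.

Once a piece is chosen for every $k_t$, a linear program remains. There are exponentially many choices, so we relax each choice to a probability distribution. For $p=(p_{ti})$ put

$$G(p):=\min_{x\in B}\Big(g(x)-\sum_{t,i}p_{ti}x_i\Big).\tag{4.2}$$

The expression in parentheses is jointly submodular in $(x,p)$. This has two standard consequences [21]. First, $G$ is submodular. Second, if $p\le p'$ and $x,x'$ are corresponding minimizers, then $x\vee x'$ is a minimizer for $p'$.

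Let $\mu=(\mu_t)$ consist of one probability distribution on each $J_t$. Let $p^\mu_{ti}(\theta)$, $0<\theta<1$, be the nondecreasing step function with the same distribution as $v_{tji}$ for $j$ drawn from $\mu_t$. Define

$$\Phi(\mu):=\sum_{t,j}\mu_{tj}b_{tj}+\int_0^1G(p^\mu(\theta))\,d\theta .$$

The integral is a Lovász extension [15]. Minimizing a submodular function whose values come from linear programs is also the approach of [10] to flows over time.

**Lemma 4.1.** *A rational minimizer of $\Phi$ can be found in polynomial time.*

**Proof.** Let $q^0<\dots<q^m$ be a maximal chain in the grid $\prod_{t,i}\{v_{tji}:j\in J_t\}$. Its length is polynomial. Step $s$ raises one coordinate $(t_s,i_s)$ to a value $\nu_s$. For every grid point $p$,

$$G(p)\ge G(q^0)+\sum_{s:\ p_{t_si_s}\ge\nu_s}\big(G(q^s)-G(q^{s-1})\big).$$

Indeed, by submodularity $G(p\wedge q^s)-G(p\wedge q^{s-1})$ is at least $G(q^s)-G(q^{s-1})$ for the indices in the sum, and it is zero for the others. Equality holds if $p$ lies on the chain.

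Substituting $p^\mu(\theta)$ and integrating gives an affine minorant of $\Phi$. It is tight at $\mu$ whenever the chain contains all values of $p^\mu$, and such a chain is found by sorting.

Thus $\Phi$ is a maximum of affine functions of polynomial encoding length. An active one can be computed with $m+1$ linear programs. The claim follows from the equivalence of separation and optimization for rational polyhedra [7]. □

**Algorithm 4.1.** *(Minimization of (4.1))*

1. Compute a rational minimizer $\mu$ of $\Phi$.
2. Solve (4.2) for each distinct value of $p^\mu$, in increasing order.
3. Replace each solution by its coordinatewise maximum with all earlier ones.

**Output:** the best of these points for $f$.

**Theorem 4.2.** *Algorithm 4.1 finds a global minimizer of (4.1) on $B$ in polynomial time.*

**Proof.** The values of $p^\mu$ lie on a chain of the grid, so there are polynomially many of them.

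If each $\mu_t$ is concentrated on a piece that is active at a global minimizer of $f$, then $\Phi(\mu)\le\min_Bf$. Hence $\min\Phi\le\min_Bf$.

Now take $\mu$ from Step 1. Let $Q$ be a common denominator of its entries; this number is used only in the analysis. Let $p^1\le\dots\le p^Q$ be the values of $p^\mu$ on consecutive intervals of length $1/Q$. Steps 2 and 3 give corresponding minimizers $x^1\le\dots\le x^Q$ of (4.2).

Fix $t$, and form a list $j_1,\dots,j_Q$ in which each $j$ occurs $Q\mu_{tj}$ times. For each $i$, choose a permutation $\pi_i$ with $v_{tj_si}=p_{ti}^{\pi_i(s)}$ for all $s$. Define $z^s\in B$ by $z^s_i=x_i^{\pi_i(s)}$.

Replace $(z^r,z^s)$ by $(z^r\wedge z^s,z^r\vee z^s)$ for all $r<s$ in lexicographic order. This sorts every coordinate, so it produces $x^1,\dots,x^Q$. No replacement increases the sum of the values of $k_t$. For the original points $z^s$ we therefore have

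$$\sum_sk_t(x^s)\le\sum_sk_t(z^s)\le\sum_s\Big(b_{tj_s}-\sum_iv_{tj_si}z_i^s\Big)=Q\sum_j\mu_{tj}b_{tj}-\sum_{s,i}p^s_{ti}x^s_i.$$

Summing over $t$ and adding $\sum_sg(x^s)$ gives

$$\frac1Q\sum_sf(x^s)\le\Phi(\mu)\le\min_Bf .$$

So the output is optimal. □

## 4.2 Forbidden regions

We reduce regions to functions of two variables, and these to the form (4.1). Write $r^+=\max(r,0)$.

**Lemma 4.3.** *Let $c$ be a continuous, piecewise linear, submodular function on a rectangle, given by a rational triangulation and rational values. In polynomial time one can write $c$ as the minimum, over auxiliary variables in $[0,1]$, of a function of the form (4.1) with submodular terms.*

**Proof.** Let $(\alpha,\beta)$ be the lower left corner. The gradient of $c$ is constant on each triangle. Hence the distributional derivative $\omega=-\partial_1\partial_2c$ is a sum of uniform measures on the interior edges that are not parallel to an axis. It is nonnegative by submodularity, and

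$$c(x_1,x_2)=c(x_1,\beta)+c(\alpha,x_2)-c(\alpha,\beta)-\omega([\alpha,x_1]\times[\beta,x_2]).$$

Each function of one variable is the sum of a convex and a concave piecewise linear function, and both are trivially submodular.

Consider an edge of mass $\kappa$. Let $\xi_i(x_i)$ be the increasing affine function that maps the range of the $i$-th coordinate on this edge onto $[0,1]$. Let $\bar\xi_i$ be its truncation to $[0,1]$. The edge contributes $-\kappa\,\chi(\bar\xi_1,\bar\xi_2)$, where

$$\chi(s_1,s_2)=\begin{cases}\min(s_1,s_2)&\text{for positive slope},\\(s_1+s_2-1)^+&\text{for negative slope}.\end{cases}$$

In each variable, $\chi$ is nondecreasing and 1-Lipschitz. For $s_i\in[0,1]$ we have $(s_i-\bar\xi_i)^+=(s_i-\xi_i)^+-(-\xi_i)^+$. Therefore

$$-\chi(\bar\xi_1,\bar\xi_2)=\min_{s\in[0,1]^2}\Big(-\chi(s_1,s_2)+\sum_{i=1}^2\big((s_i-\xi_i)^+-(-\xi_i)^+\big)\Big).$$

Every term on the right, taken with its sign, is submodular and is either convex or concave. □

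**Proof of Theorem 2.1 b).** By Lemma 2.2, every vertex of the unit ball of $\gamma^0$ lies in the $C$-subspace or on an $S$-axis. The vertices are rational and span $\mathbb R^d$, so the splitting basis can be chosen rational.

Apply (3.2) to each cost type at a rational point. An instance then separates into two independent problems. The $C$-part is a linear program. In the $S$-part, each term is submodular. It is convex, concave, a function of at most two variables, or the indicator of a set $F$ closed under $\vee$ and $\wedge$.

*Reduction to a box.* Choose one affine piece of each finite term and one polyhedron of each region. Each such choice gives a linear program of polynomial encoding length. By the usual size bounds for solutions and rays [7], we can compute a box of polynomial encoding length with two properties. It contains a feasible point if there is one, and it contains an optimal point if the optimum is finite.

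The same bounds give a second box on which an unbounded instance has a strictly smaller minimum than on the first. So it suffices to minimize over boxes.

*Removal of the regions.* Let $F_{rs}$ be the projection of $F$ onto the variables $r$ and $s$, with $r=s$ allowed. It is classical that these projections determine $F$. Indeed, if $z^{rs}\in F$ agrees with $z$ in the positions $r$ and $s$, then $z=\bigvee_r\bigwedge_sz^{rs}\in F$.

The $l_1$-distance to $F_{rs}$ is continuous and piecewise linear. It is submodular, because it arises by minimizing the jointly submodular function $\|z-z'\|_1$ over $z'$ in the lattice $F_{rs}$. Replace the indicator of $F$ by $W$ times the sum of these distances.

Hyperplanes of polynomial encoding length divide the box into polytopes on which all finite terms and all penalties are affine. At their vertices, the sum of the distances is either zero or at least $2^{-L}$, with $L$ polynomially bounded. Hence a weight $W$ of polynomial encoding length makes every minimizer feasible whenever the box contains a feasible point.

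Lemma 4.3 brings the resulting objective into the form (4.1), and Theorem 4.2 applies. □

# 5 Special distance functions

## 5.1 Links that tolerate no non-convexity

Say that a gauge *splits off a line* if $\mathbb R^d=E\oplus\mathbb Re$ for a hyperplane $E$, with $\gamma(Y+te)=\gamma(Y)+\gamma(te)$ for all $Y\in E$ and $t\in\mathbb R$.

**Corollary 5.1.** *Suppose that $\gamma^0$ does not split off a line. Then the Weber model $\mathcal L$ is NP-hard as soon as it contains one non-convex cost type.*

**Proof.** By Lemma 2.2, any splitting has $S=\emptyset$. It would then make all cost types convex. □

For $d\ge2$, a gauge that splits off a line has a segment in its unit sphere. So the corollary covers all $l_p$-norms with $1<p<\infty$. It also covers $l_\infty$ for $d\ge3$, since no hyperplane contains all but two vertices of the cube. In the plane it covers every non-separable gauge.

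## 5.2 The problem $N/\mathbb R^d/w_{nm}\gtrless0/\gamma/\sum$

**Corollary 5.2.** *Let all terms of (1.1) use one fixed gauge $\gamma$, with $w_{nm}$ of either sign. If $\gamma$ is not separable, the problem is NP-hard. If $\gamma$ is separable and has a rational unit ball, it is solvable in polynomial time.*

**Proof.** The function $-\gamma$ is not convex on any line through the origin. So any splitting has $C=\emptyset$, and Lemma 2.2 shows that $\gamma$ is separable.

Conversely, let $\gamma$ be separable. Then every term is a sum of functions of one variable and of convex functions of differences $x_i-x_i'$. All of these are submodular. □

## 5.3 The planar case with different gauges

As in [17], different terms may use different gauges. Let $\Gamma^+$, $\Gamma^-$ and $\Gamma^0$ be fixed nonempty finite sets of rational polyhedral gauges in the plane. They are admitted for attraction, repulsion and links, respectively.

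**Corollary 5.3.** *The problem is solvable in polynomial time if there are two distinct lines through the origin such that*

- *all fundamental directions from $\Gamma^0$ lie on these lines,*
- *all fundamental directions from $\Gamma^+$ lie in one pair of opposite closed quadrants formed by the lines, and*
- *all fundamental directions from $\Gamma^-$ lie in the other pair.*

*Otherwise it is NP-hard.*

**Proof.** As above, any splitting has $C=\emptyset$. By Lemma 2.2, the model splits exactly when, in some basis, the link gauges are separable, each $\gamma\in\Gamma^+$ is submodular, and $-\gamma$ is submodular for each $\gamma\in\Gamma^-$.

When a fundamental direction $(\alpha,\beta)$ is crossed along the normal $(-\beta,\alpha)$, the gradient of $\gamma$ jumps by a positive multiple of that normal. So on this halfline $\partial_1\partial_2\gamma$ has the sign of $-\alpha\beta$. The three requirements thus become $\alpha\beta=0$, $\alpha\beta\ge0$ and $\alpha\beta\le0$. □

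## 5.4 An illustrative example

Take $l_1$ for the links, together with the hexagonal norms

$$\gamma^+(X)=|x_1|+|x_2|+|x_1-x_2|,\qquad\gamma^-(X)=|x_1|+|x_2|+|x_1+x_2|.$$

If $\gamma^+$ attracts and $\gamma^-$ repels, the coordinate axes satisfy Corollary 5.3. The problem is polynomial, although it is neither convex nor decomposable by coordinates.

Now let $\gamma^+$ serve for both attraction and repulsion. On $[0,1]^2$ it equals $|x_1-x_2|$ up to a linear function. Repulsion therefore defines the switch $\{(0,1),(1,0)\}$, and by projection the set $\{0,1\}$ in both sorts. Attraction on $\{0,1\}^2$ defines the switch $\{(0,0),(1,1)\}$. Composing the two switches gives a negation, so this model is NP-hard.

# 6 Conclusions

A Weber model is NP-hard unless it separates into a convex and a submodular part. For polyhedral models this is the exact boundary of polynomial solvability, assuming P ≠ NP. In particular, the polynomial solvability shown in [17] for one facility extends to arbitrarily many linked facilities under a common rational polyhedral gauge, without forbidden regions, exactly when that gauge is separable.

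Two questions lie outside these results. We make no claim about exact algorithms for models that split but are not polyhedral. Also, our instances may position a region separately for each new facility. A single region shared by all facilities would need a classification of its own.
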